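# Matched Learning with Gross Recording Errors: The Size of the Matched Set Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched learning (M-learning) estimates a treatment rule by passing outcome differences between matched subjects through a function $g$. A linear $g$ targets the rule with the best mean outcome but is vulnerable to outliers, while a bounded $g$ resists outliers but changes the target. We ask whether one can have both properties, and whether more matches help. A fixed fraction of the outcomes, possibly a majority, may carry additive errors of arbitrary size whose distribution varies across matched sets but not between treatments. For $n$ sets of $k$ subjects, light-tailed true outcomes, and a class of VC dimension $v$ containing the optimal rule, we show that the minimax regret has order $(v/n)^{k/(2k+2)}$. The one exception is that triples are no better than pairs. M-learning with a slowly saturating $g$ is optimal for $k\le3$. For $k\ge4$ no choice of $g$ is optimal, and the rate is attained by replacing pairwise differences with contrasts of the whole set. We also obtain the exact dependence on moment conditions and on departures from the model. Although the optimal rule can be learned, the average treatment effect cannot be estimated with uniformly vanishing error.

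**Keywords:** Individualized treatment rules; Matching; Measurement error; Minimax regret; Robust estimation

## 1 Introduction

An individualized treatment rule (ITR) is usually judged by the mean outcome it produces (Zhao et al., 2012). With bounded outcomes and known treatment probabilities, the best rule in a class of VC dimension $v$ can be learned with regret of order $\sqrt{v/n}$ (Kitagawa & Tetenov, 2018). Outcomes in health records, however, contain gross errors. A wrong unit or a misplaced decimal point adds a large constant to a laboratory value on the log scale. Such errors may differ greatly between clinics while being unrelated to the treatment given.

Wu, Zeng and Wang (2020) introduced M-learning, which compares each subject with a matched set of subjects on the opposite treatment and weights each comparison by a function $g$ of the outcome difference. They showed that $g(x)=x$ recovers the mean-optimal rule, and they suggested other choices, such as $g=1$, as protection against outliers. Those choices define a different optimal rule, which has since been studied as a target in its own right (Even & Josse, 2025; Petit et al., 2025; Parnas et al., 2026). For the mean, Li and Yan (2024) obtained regret close to $\sqrt{v/n}$ by bias-corrected matching with bounded outcomes. In their bound, as in the theory of matching estimators (Abadie & Imbens, 2006), changing a fixed number of matches affects only constants.

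Existing robust methods do not recover the mean-optimal rule in this setting. If corrupted records are treated as adversarial, the error does not vanish with the sample size (Huber, 1964; Lugosi & Mendelson, 2021). If treatment only shifts the outcome distribution, matched differences are symmetric, and sign or Huber scores work well (Zhang et al., 2018; d'Orsi et al., 2021). But a treatment that helps a few patients greatly and harms many slightly changes the shape of the distribution, and then these scores can point the wrong way.

In this paper we find the minimax regret for the mean outcome under such errors, with no logarithmic gap. The size of the matched set determines the exponent: for $k=2,3,4,5,6,\ldots$ it is $1/3,\,1/3,\,2/5,\,5/12,\,3/7,\ldots$, however the set is divided between treatments. The optimal method applies a bounded function to several contrasts in which the errors have the same distribution, and combines the results by a numerical differentiation formula.

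Several ingredients have precedents. A slowly saturating score is used by Catoni (2012), and removing an unknown error law through a ratio of transforms is familiar in deconvolution (Diggle & Hall, 1993). Eliminating set-specific nuisance parameters is the problem of Neyman and Scott (1948); see Bonhomme (2012) and Dhaene and Weidner (2023). To our knowledge, the contrast score, the rates, and the identities behind the lower bound are new.

## 2 Methodology

### 2.1 ITRs with Gross Recording Errors

We observe $n$ independent matched sets of $k\ge2$ subjects. In each set, the first $k_1\ge1$ subjects receive treatment $1$ and the other $k_0=k-k_1\ge1$ receive treatment $-1$. One subject with $M$ matches corresponds to $k=M+1$.

The members of set $i$ share $H_i=(X_i,U_i)$. Here $X_i$ contains the features that a rule may use. The variable $U_i$ stands for anything else the members have in common, such as a clinic or laboratory, and enters the data only through the grouping. We observe $X_i$ and the recorded outcomes

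$$R_{ij}=Y_{ij}+Z_{ij},\qquad j=1,\ldots,k. \tag{1}$$

Given $H_i=h$, the $2k$ variables on the right are independent. The true outcome $Y_{ij}$ has law $P_{a,h}$ under treatment $a$, and the error $Z_{ij}$ has law $G_h$ under both treatments. These laws are unknown, and no smoothness in $h$ is assumed.

Let $\tau(h)$ be the mean of $P_{1,h}$ minus the mean of $P_{-1,h}$. Let $\Pi$ be a countable class of rules $\mathscr D(x)\in\{-1,1\}$ with VC dimension $v$, where $1\le v\le n$. The regret of a rule is its loss in mean true outcome,

$$\mathrm{Reg}(\mathscr D)=\sup_{\mathscr D'\in\Pi}\tfrac12E\big[\{\mathscr D'(X)-\mathscr D(X)\}\tau(H)\big].$$

### 2.2 M-learning

Put $\psi(x)=\mathrm{sign}(x)g(|x|)$, and match each subject to the members of its set on the opposite treatment. Up to an additive constant and a factor $1/2$, the value function of Wu et al. (2020) is then

$$\frac1n\sum_{i=1}^n\mathscr D(X_i)\bar\psi_i,\qquad \bar\psi_i=\frac1{k_1k_0}\sum_{j\le k_1<l}\psi(R_{ij}-R_{il}). \tag{2}$$

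Let $\widehat{\mathscr D}_g$ maximize (2) over $\Pi$, with ties broken by a fixed ordering of $\Pi$.

### 2.3 Contrast M-learning

For a scale $s\ge1$, let $\psi_s(x)=s\tanh(x/s)$. We define a score $\Psi_i$ for each set. If $k\le3$, it is the score $\bar\psi_i$ in (2) with $\psi=\psi_s$.

Let $k\ge4$. We may assume $k_1\le k_0$, since otherwise we exchange the treatments and negate the score. Choose distinct nonzero real numbers $a_1,\ldots,a_k$ with

$$\sum_{j}a_j=0,\qquad \sum_j 1/a_j=0. \tag{3}$$

For even $k$, take $\pm1,\ldots,\pm k/2$. For $k=5$, take the roots of $(t-1)(t^2-3t+1)(t^2+4t+1)$, which sum to zero and are closed under reciprocals. For larger odd $k$, append $\pm2,\pm3,\ldots$ to these five numbers. The second condition in (3) says that $\chi(t)=\prod_j(t-a_j)$ has no linear term.

For each $J\subset\{1,\ldots,k\}$ of size $k_1$, form a linear combination $C_{iJ}$ of the recorded outcomes in set $i$. It gives the weights $a_J=(a_j)_{j\in J}$ to the subjects on treatment $1$ and the remaining weights to the others, in any fixed order.

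Let $\mathscr V$ be the space of symmetric polynomials in $k_1$ variables, of degree at most $k$, in which no monomial has an exponent equal to one. Constants belong to $\mathscr V$. Choose coefficients $c_J$ with

$$\sum_Jc_J\sum_{j\in J}a_j=1,\qquad \sum_Jc_JF(a_J)=0\quad\text{for all }F\in\mathscr V. \tag{4}$$

Lemma A.1 shows that this linear system has a solution. For $k_1=1$, it is the differentiation formula $\sum_jc_jF(a_j)=F'(0)$ for polynomials of degree at most $k$. The score and the estimated rule are

$$\Psi_i=\sum_Jc_J\psi_s(C_{iJ}),\qquad \widehat{\mathscr D}\in\arg\max_{\mathscr D\in\Pi}\sum_{i=1}^n\mathscr D(X_i)\Psi_i. \tag{5}$$

Like (2), this is a weighted classification problem. For $k=2$ and weights $\pm1$, the construction returns $\psi_s(R_{i1}-R_{i2})$. For one treated subject with three matches, a suitable ordering of the weights gives

$$\Psi_i=\tfrac43\,\psi_s(R_{i1}-R_{i2}+2R_{i3}-2R_{i4})-\tfrac16\,\psi_s(2R_{i1}-2R_{i2}+R_{i3}-R_{i4}).$$

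## 3 Theoretical Properties

Fix $p\in(1,\infty)$, $\alpha\in(0,1)$ and $\varepsilon\in[0,1]$. We use the following conditions.

**(A.1)** For some unknown function $m$, $\int|y-m(h)|^p\,dP_{a,h}(y)\le1$ for all $a$ and $h$.

**(A.2)** $G_h(\{0\})\ge\alpha$ for all $h$.

**(A.3)** Some $\mathscr D^*\in\Pi$ satisfies $\mathscr D^*(X)\tau(H)\ge0$ almost surely.

**(A.4)** The observed sets are i.i.d. from a law within total variation distance $\varepsilon$ of the law of $(X,R_1,\ldots,R_k)$ under (1).

Condition (A.1) fixes the scale of the true outcome within a set and leaves the baseline $m$ unrestricted. Condition (A.2) requires only that a record have some chance of being correct; the errors need not be centered, symmetric or integrable. Condition (A.3) says that $\Pi$ contains an optimal rule, so $U$ may change the size of the effect but not its sign. Condition (A.4) allows imperfect matching or a small rate of errors that do depend on treatment. The model holds exactly when $\varepsilon=0$.

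The rates are governed by

$$r=\begin{cases}\min(p-1,\,k),&k\ne3,\\ \min(p-1,\,2),&k=3.\end{cases}$$

Throughout, $c$ and $C$ are positive constants depending only on $k$, $p$ and $\alpha$. All proofs are in the Appendix.

### 3.1 Approximate Fisher Consistency

**Theorem 3.1** *Under (1), (A.1) and (A.2), for each $s\ge1$ there is a function $w\ge\alpha^k-C/s$ such that*

$$\big|E(\Psi_i\mid H_i=h)-w(h)\tau(h)\big|\le Cs^{-r}\quad\text{for all }h.$$

**Remark 1.** For large $s$, the errors multiply the treatment effect by an unknown positive weight, which does not change the optimal rule. What remains is a bias of order $s^{-r}$, to be balanced against a score of size $s$.

### 3.2 Minimax Rate of Convergence

**Theorem 3.2** *Let $\zeta=\max(\sqrt{v/n},\varepsilon)$. Then*

$$c\,\zeta^{r/(r+1)}\le\inf_{\widetilde{\mathscr D}}\ \sup\ E\,\mathrm{Reg}(\widetilde{\mathscr D})\le C\,\zeta^{r/(r+1)}.$$

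*The supremum is over all laws satisfying (A.1)–(A.4). The infimum is over all procedures that return a rule based on $X$, whether or not it lies in $\Pi$. The rule (5) with $s=\zeta^{-1/(r+1)}$ attains the upper bound.*

For $\varepsilon=0$, $p\ge k+1$ and fixed $v$, the rates are as follows.

| Size of the set | 2 | 3 | 4 | 5 | 6 | $k\ge4$ |
|---|---|---|---|---|---|---|
| Minimax regret | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-5/12}$ | $n^{-3/7}$ | $n^{-k/(2k+2)}$ |

**Remark 2.** For $k=3$, the equations (3) imply $\sum a_j^2=0$, so they have no real solution. The lower bound shows that no other method avoids this obstruction. A second match does not improve the rate, although a third does.

**Remark 3.** The procedure does not use $\alpha$, and the exponent is the same whether one percent or ninety-nine percent of the records may be wrong. For $\varepsilon=0$, the proof also shows that the lower bound persists when $U$ is recorded.

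### 3.3 Limits of Pairwise Comparison and of Effect Estimation

One might hope to obtain the faster rates from (2) by choosing $g$ well. This is impossible, even if $g$ is allowed to be unbounded or nonmonotone.

**Theorem 3.3** *Let $\varepsilon=0$ and $k\ge2$, and take suprema over (A.1)–(A.4). For all $n\ge C$,*

$$\inf_g\ \sup\ E\,\mathrm{Reg}(\widehat{\mathscr D}_g)\ge cn^{-1/3}.$$

*For every $g$ that does not change with $n$, $\liminf_n\sup E\,\mathrm{Reg}(\widehat{\mathscr D}_g)>0$.*

Thus, for a fixed class $\Pi$, contrasts improve on every matching function by a power of $n$ whenever $k\ge4$ and $p>3$. Our last result shows that it is essential to aim at the rule and not at the size of the effect.

**Theorem 3.4** *Let $\varepsilon=0$. For every $n$, every estimator of $E\tau(H)$ has worst-case mean absolute error at least $c$ over (A.1)–(A.4). If (A.3) is dropped, the minimax regret is at least $c$.*

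## 4 Discussion

Resistance to outliers need not mean giving up the mean outcome as the target. Its cost is a slower rate, and additional matches reduce that cost only if the matched set is used jointly. Since the rate in Theorem 3.2 is $\zeta^{1-1/(r+1)}$, a set of size $k\ne3$ can exploit $k+1$ moments of the true outcome and no more.

The results concern a fixed $k$, disjoint matched sets, and exact maximization in (5). Our constants deteriorate as $k$ grows or $\alpha$ decreases, and we have not studied finite-sample performance. Errors that overwrite the outcome, as opposed to adding to it, are covered only through $\varepsilon$. The sharp dependence on $\alpha$, and the best choice of $k$ when larger sets are less well matched, remain open.

## Appendix

**Lemma A.1** *If $1\le k_1\le k_0$, the $a_j$ are distinct, and $\chi'(0)=0$, then (4) has a solution.*

**Proof.** We use three facts about Schur polynomials (Macdonald, 1995, Sections I.3 and I.5).

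- In $l$ variables, the $\mathsf s_\lambda$ indexed by partitions with at most $l$ parts form a basis of the symmetric polynomials, and the others vanish.
- $\mathsf s_\lambda=\det(x_i^{\lambda_j+l-j})/\det(x_i^{l-j})$.
- The coefficient of $x_l^1$ in $\mathsf s_\lambda$ is $\sum_\nu\mathsf s_\nu(x_1,\ldots,x_{l-1})$, summed over the partitions $\nu$ obtained by removing one box from $\lambda$.

Take $l=k_1$, and write $F\equiv F'$ if $F(a_J)=F'(a_J)$ for all $J$. Call $\lambda$ *short* if $\lambda_1\le k_0$ and *long* otherwise.

The numerators of the short $\mathsf s_\lambda(a_J)$ are, up to sign, the $k_1\times k_1$ minors of the invertible $k\times k$ Vandermonde matrix. The matrix of these minors is invertible, so the short $\mathsf s_\lambda$ are linearly independent as functions of $J$. If $\lambda$ is long, reducing the powers in its numerator modulo $\chi$ shows that $\mathsf s_\lambda$ is equivalent to a combination of short Schur polynomials of smaller degree. Hence:

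(∗) If a symmetric polynomial is equivalent to one of smaller degree, its leading homogeneous part is a combination of long Schur polynomials.

Suppose that a nonzero homogeneous $F\in\mathscr V$ of degree $d$ is such a combination. Its partitions have the form $\lambda=(d-|\mu|,\mu)$ with $|\mu|\le d-k_0-1\le k_1-1$. Among those with nonzero coefficient, choose one with $|\mu|$ largest. Then $\nu=(d-|\mu|-1,\mu)$ is a partition, because its first part is at least $k_0>|\mu|$. By maximality, no other partition occurring in $F$ yields $\nu$ on removal of a box.

The coefficient of $x_{k_1}^1$ in $F$ vanishes because $F\in\mathscr V$. So $\mathsf s_\nu$ must vanish in $k_1-1$ variables, which means that $\nu$ has $k_1$ parts. This forces $\mu=(1^{k_1-1})$ and $d=k$. Every such $F$ therefore has degree $k$ and a nonzero coefficient at one particular partition, so $F$ is unique up to a scalar.

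Now $\sum_ix_i^k\equiv\sum_i\{x_i^k-\chi(x_i)\}$. The right side has degree less than $k$, and it lies in $\mathscr V$ because $\chi'(0)=0$. By (∗), the unique $F$ just described is $\sum_ix_i^k$.

If (4) had no solution, linear duality would give $\sum_ix_i\equiv F$ for some $F\in\mathscr V$. Choose $F$ of least degree. This degree is at least two, since $\sum_{j\in J}a_j$ is not constant in $J$ and elements of $\mathscr V$ have no linear terms. By (∗), the leading part of $F$ is a multiple of $\sum_ix_i^k$. It can then be replaced by an equivalent element of $\mathscr V$ of smaller degree, a contradiction. □

**Proof of Theorem 3.1.** For $k=3$ the score is an average of two pair scores, so it suffices to treat (5) with $k\ne3$. Condition on $H_i=h$. Since $\sum a_j=0$, we may take $m(h)=0$.

Write $C_{iJ}=V_J+S_J$, where $V_J$ is the contrast of the true outcomes and $S_J$ is that of the errors. These are independent. The law of $S_J$ does not depend on $J$, because the errors are i.i.d. and every contrast uses the same weights. Hence

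$$E\Psi_i=\sum_Jc_JEf(V_J),\qquad f(x)=E\psi_s(x+S_J).$$

We have $\psi_s'\ge0$, $\psi_s'(0)=1$ and $P(S_J=0)\ge\alpha^k$, so $f'(0)\ge\alpha^k$. Also $\|f^{(l)}\|_\infty\le Cs^{1-l}$ for $l\le k+1$.

Let $d=\lceil r\rceil\le k$. The bounds on $f^{(d)}$ and $f^{(d+1)}$ make $f^{(d)}$ Hölder continuous with exponent $r+1-d\in(0,1]$ and constant $Cs^{-r}$. By (A.1), $E|V_J|^{r+1}\le C$. Taylor's theorem gives

$$\Big|E\Psi_i-\sum_{l=0}^df^{(l)}(0)\,b_l\Big|\le Cs^{-r},\qquad b_l=\frac1{l!}\sum_Jc_JEV_J^l. \tag{6}$$

Let $M_a(t)=\sum_{l\le d}t^l\int y^l\,dP_{a,h}/l!$, and consider the formal power series $u(t)=M_1(t)/M_{-1}(t)=1+u_1t+u_2t^2+\cdots$. Then $u_1=\tau(h)$ and $|u_l|\le C$ for $l\le d$. Modulo $t^{d+1}$,

$$\sum_{l\le d}b_lt^l=\Big\{\prod_{j=1}^kM_{-1}(a_jt)\Big\}\sum_Jc_J\prod_{j\in J}u(a_jt).$$

In the coefficient of $t^l$ in $\prod_{j\in J}u(a_jt)$, the terms without a factor $u_1$ form an element of $\mathscr V$ evaluated at $a_J$. They cancel by (4). It follows that $b_0=0$, $b_1=\tau(h)$, and $b_l=\tau(h)b_l'$ with $|b_l'|\le C$ for $2\le l\le d$. The theorem follows from (6) with $w(h)=f'(0)+\sum_{l=2}^df^{(l)}(0)b_l'$. □

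**Proof of Theorem 3.2, upper bound.** For i.i.d. pairs $(X_i,\Psi_i)$ with $|\Psi_i|\le b$, the VC maximal inequality bounds the expected supremum over $\Pi$ of the absolute deviation of $n^{-1}\sum_i\mathscr D(X_i)\Psi_i$ from its mean by $Cb\sqrt{v/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). Here $b=Cs$. By (A.4), each mean differs from its value under (1) by at most $Cs\varepsilon$.

Let $(X,\Psi)$ come from a new set drawn under (1). Since $\widehat{\mathscr D}$ maximizes the empirical criterion,

$$E\big[\{\mathscr D^*(X)-\widehat{\mathscr D}(X)\}\Psi\big]\le Cs\zeta.$$

For $s$ above a constant, Theorem 3.1 gives $w\ge\alpha^k/2$. By (A.3), $(\mathscr D^*-\widehat{\mathscr D})\tau\ge0$, so the left side is at least $\alpha^kE\,\mathrm{Reg}(\widehat{\mathscr D})-Cs^{-r}$. Finally, $s\zeta=s^{-r}=\zeta^{r/(r+1)}$. For smaller $s$ the bound follows from $|\tau|\le2$. □

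For the lower bounds, call $\theta=(P,Q,G)$ a *type* if $P$ and $Q$ satisfy (A.1) with a common center and $G(\{0\})\ge\alpha$. A set of this type has outcome law

$$L_\theta=(P^{\otimes k_1}\otimes Q^{\otimes k_0})*G^{\otimes k}.$$

A mixture of types is realized in (1) by letting $U$ index the type. A type is *null* if $P$ and $Q$ have the same mean. Write $\|\cdot\|$ for the total variation norm, and identify densities with measures. A signed measure on $\mathbb R^k$ is *null with cost $b$* if it equals $\int L_\theta\,d\Lambda(\theta)$ for a signed measure $\Lambda$ on null types with $\|\Lambda\|\le b$.

Let $q$ be a centered logistic density with scale so small that $\int|y|^pq\le1/2$. Its derivatives satisfy $|q^{(j)}|\le Cq$ for $j\le k+1$. So for $|t|\le c$ and $1\le j\le k+1$, the function $q+tq^{(j)}$ is a density bounded by $2q$. Its mean is $-t$ if $j=1$ and $0$ otherwise. Put

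$$\mathbf q=q^{\otimes k},\qquad T_j=\sum_{i\le k_1}\partial_i^j.$$

**Lemma A.2** *Let $F$ be a finite signed measure on $\mathbb R^k$ that is invariant under permutations of the coordinates. Then $F$, and $F*T_j\mathbf q$ for $2\le j\le k+1$, are null with cost $C\|F\|$. Moreover, for every probability measure $\nu$ on $\mathbb R^k$, some probability mixture $L_0$ of null types satisfies $L_0\ge c\nu$.*

**Proof.** Let $\beta=(1-\alpha)/k$. For $z\in\mathbb R^k$ and $I\subset\{1,\ldots,k\}$, define

$$G_{z,I}=\frac{\delta_0+\beta\sum_{i\in I}\delta_{z_i}}{1+\beta|I|}.$$

This law has mass at least $1/(2-\alpha)\ge\alpha$ at zero. By inclusion–exclusion,

$$\sum_I(-1)^{k-|I|}(1+\beta|I|)^kG_{z,I}^{\otimes k}=\beta^k\sum_{\pi}\delta_{\pi z},$$

where $\pi$ ranges over the permutations of the coordinates. Integrating against $F(dz)/(k!\beta^k)$ writes $F$ as a signed mixture of admissible laws $G^{\otimes k}$, with total weight at most $C\|F\|$. Taking $P=Q=\delta_0$ proves the claim for $F$.

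For $j\ge2$, the law of the null type $(q+tq^{(j)},q,G)$ is a polynomial in $t$ of degree at most $k_1$, with linear coefficient $G^{\otimes k}*T_j\mathbf q$. This coefficient is a fixed linear combination of the values at $k_1+1$ small values of $t$. Mixing over $G$ as above proves the claim for $F*T_j\mathbf q$.

For the last claim, draw $z$ from $\nu$ and use the type $(\delta_0,\delta_0,G_{z,\{1,\ldots,k\}})$. Its law is at least $(\beta/2)^k\delta_z$. □

The next lemma is the main step. It shows that a small treatment effect can be imitated by sets in which the mean effect is zero.

**Lemma A.3** *Let $r_0=k$ for $k\neq3$, and $r_0=2$ for $k=3$. For every $s\ge1$ there is a probability measure $\Gamma$ on the diagonal of $\mathbb R^k$ such that*

$$\Gamma*T_1\mathbf q=\nu+\rho,$$

*where $\nu$ has total mass zero and is null with cost $Cs^{r_0}$, and $\|\rho\|\le C/s$.*

**Proof.** Let $e_l$ denote the $l$th elementary symmetric polynomial.

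*Case $k\ne3$.* Take $\Gamma=\delta_0$. Let $\phi_s$ be the $N(0,s^2)$ density and $b_s(x)=1\{x\ge0\}-\int_{-\infty}^x\phi_s$. Then $\|b_s\|\le s$ and $b_s'=\delta_0-\phi_s$. Let $B_i$ and $K_i$ denote convolution with $b_s$ and $\phi_s$ in coordinate $i$, so that $1-\partial_iB_i=K_i$. Define

$$\rho=\sum_{i\le k_1}\partial_i\prod_{j=1}^k(1-\partial_iB_j)\,\mathbf q=T_1\mathbf q+\sum_{l=1}^k(-1)^le_l(B_1,\ldots,B_k)\,T_{l+1}\mathbf q.$$

The operator $e_l(B_1,\ldots,B_k)$ is convolution with a permutation-invariant measure of norm at most $Cs^l$. By Lemma A.2, $\nu=T_1\mathbf q-\rho$ is null with cost $Cs^k$.

In the product defining $\rho$, the factor with $j=i$ equals $K_i$. On expanding the other factors, each term consists of $\partial_i^{l+1}K_i$ and $l$ of the operators $B_j$, for some $l<k$. Its norm is at most $\|\phi_s^{(l+1)}\|s^l\le C/s$.

*Case $k=3$.* Let $E_l=e_l(\partial_1,\partial_2,\partial_3)$, and let $\Delta=E_1^2-2E_2$ be the Laplacian. Summing the identity $\partial_i^3-E_1\partial_i^2+E_2\partial_i-E_3=0$ over $i\le k_1$ gives

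$$\tfrac12\Delta T_1=T_3-k_1E_3+E_1(\tfrac12E_1T_1-T_2).$$

Let $N_t$ be the law $N(0,tI_3)$ and $W=\int_0^{s^2}N_t\,dt$. Then $\|W\|=s^2$, and the heat equation gives $\frac12\Delta W=N_{s^2}-\delta_0$. Let $\Gamma$ be the law of $(\xi,\xi,\xi)$ with $\xi\sim N(0,s^6)$, so that $\|E_1\Gamma\|\le s^{-3}$. With $f=\Gamma*\mathbf q$,

$$T_1f=\underbrace{k_1W*E_3f-W*T_3f}_{\nu}+\underbrace{N_{s^2}*T_1f-W*E_1(\tfrac12E_1T_1-T_2)f}_{\rho}.$$

The measures $W*E_3f$ and $W*\Gamma$ are permutation invariant with norm at most $Cs^2$. So $\nu$ is null with cost $Cs^2$ by Lemma A.2. The first term of $\rho$ has norm at most $\|T_1N_{s^2}\|\le C/s$. The second has norm at most $C\|W\|\,\|E_1\Gamma\|\le C/s$.

In both cases $\nu$ is a sum of convolutions with derivatives of $\mathbf q$, so its total mass is zero. □

**Proof of Theorem 3.2, lower bound.** Let $s=\zeta^{-1/(r+1)}$ and $\eta=c_0s^{-r}$, where $c_0$ is a small constant. The constants $C$ below do not depend on $c_0$.

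*Step 1: two opposite effects.* We construct mixtures $L_+$ and $L_-$ of types with effects $\eta$ and $-\eta$, and a signed measure $\Lambda$ of total mass zero on null types, such that

$$L_+-L_-=\int L_\theta\,d\Lambda+\rho',\qquad\|\Lambda\|\le1,\qquad\|\rho'\|\le Cc_0\zeta. \tag{7}$$

If $r=p-1$, take $P=(1-c_0s^{-p})\delta_0+c_0s^{-p}\delta_{\pm s}$, $Q=G=\delta_0$ and $\Lambda=0$. Then (7) holds because $s^{-p}=\zeta$.

Otherwise $r=r_0$. Take the type $(q\mp\eta q',q,\delta_0)$, and shift all true outcomes by a common amount drawn according to $\Gamma$. Then

$$\|L_+-L_-+2\eta\,\Gamma*T_1\mathbf q\|\le C\eta^2\le C\eta/s.$$

Lemma A.3 gives (7), since $\eta/s=c_0\zeta$ and the cost is at most $C\eta s^r=Cc_0\le1$.

*Step 2: hiding the remainder.* Write $\Lambda=\Lambda_+-\Lambda_-$, where both parts are nonnegative with the same mass $b\le1$. By Lemma A.2, choose a probability mixture $L_0$ of null types with $\|\rho'\|L_0\ge c|\rho'|$. Define the probability mixtures

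$$\bar L_\pm=\tfrac13\Big\{L_\pm+\int L_\theta\,d\Lambda_\mp+(2-b)L_0\Big\}.$$

Under $\bar L_\pm$, the effect is $\pm\eta$ with probability $1/3$ and zero otherwise. We have $\bar L_+-\bar L_-=\rho'/3$ and $\bar L_\pm\ge L_0/3$. The total variation and chi-squared distances therefore satisfy

$$\|\bar L_+-\bar L_-\|\le Cc_0\zeta,\qquad\chi^2(\bar L_\pm,\bar L_\mp)\le C\|\rho'\|^2\le Cc_0^2\zeta^2. \tag{8}$$

*Step 3: reduction to testing.* Let $x_1,\ldots,x_v$ be shattered by $\Pi$.

Suppose first that $\zeta=\varepsilon$, and put $X=x_1$. For small $c_0$, (8) shows that the sampling law $\bar L_+$ satisfies (A.4) for both models. Any procedure then chooses the wrong treatment with probability at least $1/2$ in one of them, and has expected regret at least $\eta/6$ there.

Suppose next that $\zeta=\sqrt{v/n}$. For $\sigma\in\{-1,1\}^v$, let $X$ be uniform on the $x_l$, with outcome law $\bar L_{\sigma_l}$ given $X=x_l$. Condition (A.3) holds by shattering, and

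$$\mathrm{Reg}(\mathscr D)=\frac{\eta}{3v}\sum_{l=1}^v1\{\mathscr D(x_l)\ne\sigma_l\}.$$

If two vectors $\sigma$ differ in one coordinate, the Kullback–Leibler divergence between their $n$-sample laws is at most $(n/v)Cc_0^2\zeta^2=Cc_0^2$ by (8). For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaged over $\sigma$, each coordinate is therefore misclassified with probability at least $1/4$; this is Assouad's argument (Tsybakov, 2009, Chapter 2). The worst-case regret is at least $\eta/12$, and $\eta=c_0\zeta^{r/(r+1)}$.

To justify Remark 3, let a recorded $U$ be uniform on $\{1,\ldots,N\}$. Assign to each pair $(x_l,u)$ a type drawn independently from the mixture defining $\bar L_{\sigma_l}$. With probability at least $1-n^2/N$, no label repeats in the sample. On that event the labels are uninformative and the other data have the law used above. The proportion of non-null types at each $x_l$ tends to $1/3$ in probability, so letting $N\to\infty$ gives the same bound. □

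**Proof of Theorem 3.3.** Put $X$ at a point where $\Pi$ takes both values. The treatment chosen there is the sign of $\sum_i\bar\psi_i$, with a fixed choice when the sum is zero. Negating all outcomes and errors reverses both the sum and $\tau$, so we may assume that this fixed choice is $-1$.

Measure outcomes in units of $1/2$, rescaling the argument of $\psi$ accordingly. True outcomes in $[-2,2]$ then satisfy (A.1). For integers $x$, put

$$G_x=\alpha\delta_0+(1-\alpha)\delta_x,\qquad \omega(x)=\psi(x+1)-\psi(x-1),\qquad d(x)=\omega(x+1)-2\omega(x)+\omega(x-1).$$

Let $\gamma=\alpha(1-\alpha)$. We use three kinds of types.

- The *signal* type $(\delta_1,\delta_0,\delta_0)$ has a positive effect and $\bar\psi=\psi(1)=\omega(0)/2$.
- The *noise* type $(\delta_0,\delta_0,G_x)$ is null. Under it, $\bar\psi$ has mean zero and variance at least $\gamma^k\psi(x)^2$, and $|\bar\psi|\le|\psi(x)|$.
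- The *skew* types $(\frac13\delta_{\pm2}+\frac23\delta_{\mp1},\delta_0,G_x)$ are null. Since $\psi$ is odd, direct calculation gives $E\bar\psi=\pm\mu(x)$, where $\mu(x)=\{(1-2\gamma)d(0)+2\gamma d(x)\}/6$.

Let $s=\lceil n^{1/6}\rceil$, $B=\max_{|x|\le s+2}|\psi(x)|$ and $b=\max_{0\le x\le s}|\mu(x)|$. Since $\mu(0)=d(0)/6$, we have $|d(x)|\le6b/\gamma$ for $0\le x\le s$. As $\omega$ is even, summing twice gives $|\omega(x)-\omega(0)|\le3bs^2/\gamma$ in this range. The sum $\sum_{x=0}^s\omega(x)$ telescopes and is at most $4B$. We obtain the Landau–Kolmogorov type inequality

$$2\psi(1)\le4B/s+3bs^2/\gamma. \tag{9}$$

Give the signal type weight $\gamma/(6s^2)$, and give a skew type with mean $-b$ weight $1/4$. Give the remaining weight, which exceeds $1/2$, to a noise type with $|\psi(x)|=B$. This mixture satisfies (A.3). By (9) and the properties listed above,

$$E\bar\psi\le B/s^3\le B/\sqrt n,\qquad|\bar\psi|\le B,\qquad\mathrm{var}(\bar\psi)\ge\gamma^kB^2/2.$$

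The Berry–Esseen theorem gives $P(\sum_i\bar\psi_i\le0)\ge c$ for $n\ge C$; if $B=0$, this is immediate. On that event the regret is at least $cs^{-2}$, which proves the first claim.

Now fix $g$. If $\mu(x)\ne0$ for some $x\ge0$, mix a skew type of negative mean with a small fixed weight of the signal type. The overall mean is negative, so the wrong treatment is chosen with probability tending to one.

Otherwise $\omega$ is constant and equal to $2\psi(1)$. If $\psi(1)\le0$, the signal type alone gives constant regret. If $\psi(1)>0$, then $\psi$ is unbounded. Mix the signal type equally with a noise type for which $|\psi(x)|\ge\sqrt n\,\psi(1)$. The same Berry–Esseen bound then gives constant regret. □

**Proof of Theorem 3.4.** Put $X$ at a point where $\Pi$ takes both values. For $y\in\{0,1\}$ and $t\in[0,1]$, let $L^y_t$ be the outcome law for $P=\delta_y$, $Q=\delta_0$ and $G=(1-t)\delta_0+tN(0,s^2)$. This law is a polynomial in $t$ of degree at most $k$, and it comes from a type when $t\le1-\alpha$.

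Set $t_l=l(1-\alpha)/k$ for $l=0,\ldots,k$. Lagrange interpolation gives coefficients $\xi_l$, depending only on $k$ and $\alpha$, with

$$\sum_l\xi_l=1,\qquad\sum_l\xi_lL^y_{t_l}=L^y_1.$$

Let $\Xi=\sum_l|\xi_l|$, and draw $l$ with probability $|\xi_l|/\Xi$. In the first model use $t=t_l$ and $y=1\{\xi_l>0\}$. In the second use $t=t_l$ and $y=1\{\xi_l<0\}$. Both models satisfy (A.1)–(A.3), and their average effects differ by $1/\Xi$.

Their outcome laws differ by $(L_1^1-L_1^0)/\Xi$, whose norm tends to zero as $s\to\infty$. For each $n$, the two samples can therefore be made arbitrarily close in total variation. This proves the first claim.

Finally, subtract the midpoint of the two average effects from all true outcomes under treatment $1$. Conditions (A.1) and (A.2) still hold, the distance between the laws is unchanged, and the average effects become $\pm1/(2\Xi)$. This proves the second claim. □
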